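\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Regret of Multi-Index Bandits\\ with Unknown Concave Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a multi-index bandit, the expected reward of a $d$-dimensional action depends on it only through $K$ unknown linear features. We study the case where the link between features and reward is an unknown concave function that may change arbitrarily from round to round. One index is known to cost no more than a linear bandit. For two or more indices, the best available guarantee was the $\Ot(d^{3/2}\sqrt T)$ bound of general bandit convex optimization, which ignores the structure. We determine the minimax regret on the Euclidean ball for every $K\le d$. Up to logarithmic factors, and for $T\ge d^4$, it is
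\[
\big(d+(Kd)^{2/3}+K^{3/2}\big)\sqrt T .
\]
The rate has two phase transitions, at $K=d^{1/2}$ and $K=d^{4/5}$. For $K\le d^{4/5}$ it is also the minimax rate of the stochastic problem, in which the link is fixed. No smoothness or curvature constant of the link enters the bounds.
\end{abstract}

\section{Introduction}

Linear bandits in dimension $d$ have regret of order $d\sqrt T$ \cite{LS}. Generalized linear bandits pass one linear feature of the action through a known link. The next step is the semi-parametric index model, in which the mean reward is $\mu(\theta_1^Tx,\dots,\theta_K^Tx)$. Amani and Thrampoulidis \cite{AT} studied one such model, the multinomial logit (MNL), and proved a regret bound $\Ot(Kd\sqrt{\kappa T})$, where $\kappa$ measures how flat the link can be. They related the factor $Kd$ to the number of unknown parameters, and asked what happens for other multi-index models.

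Some restriction on an unknown link is needed for $\sqrt T$ regret. We take concavity, and determine exactly what $K$ indices cost. The answer is not the number of parameters. The first $\sqrt d$ indices cost only logarithmic factors, and beyond that point two different obstructions take over in turn.

As an example, consider choosing an ad with feature vector $x$ for an audience made of $K$ unobserved groups. Group $i$ values the ad at $\theta_i^Tx$. The outcome of the campaign is a concave function of these values, because returns diminish or because the least satisfied group matters most. This function changes with the season, and the advertiser sees one noisy number per round.

{\bf Outline.} Section~\ref{sec:problem} defines the problem. Sections~\ref{sec:bayes}--\ref{sec:subspace} develop the policy, and Section~\ref{sec:regret} states its regret bound. Section~\ref{sec:discuss} gives the matching lower bounds. Complete proofs are in the appendices.

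{\bf Notation.} We write $|x|$ for the Euclidean norm and $\|x\|_Q=\sqrt{x^TQx}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants. The symbols $\Ot$ and $\tilde\Theta$ hide powers of $\log T$.

\subsection{Problem formulation}\label{sec:problem}

{\bf Reward Model.} The decision set $\Dc$ is the unit ball of $\R^d$. Any ellipsoid is equivalent to it by a change of coordinates. An \emph{instance} consists of a matrix $\Theta\in\R^{K\times d}$, with $1\le K\le d$, and links $\mu_1,\dots,\mu_T$, all fixed before play. The agent knows only $d$, $K$ and $T\ge2$. At round $t$ it selects $x_t\in\Dc$ and observes
\[
y_t=\mu_t(\Theta x_t)+\epsilon_t .
\]
The instance is \emph{stochastic} if all the links are equal.

\begin{assumption}[Links]\label{as:link}
Each $\mu_t$ is concave on $\Theta\Dc$ and takes values in $[0,1]$ there.
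\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Given the past and $x_t$, the noise has mean zero and satisfies $\mathbb P(|\epsilon_t|>z)\le3e^{-z}$ for all $z>0$.
\end{assumption}

This covers rewards in $[0,1]$ and standard Gaussian noise.

{\bf Goal.} The agent minimizes
\[
R_T=\sup_{x\in\Dc}\sum_{t=1}^T\mu_t(\Theta x)-\E\sum_{t=1}^T\mu_t(\Theta x_t).
\]
The minimax regret is the infimum over policies of the supremum of $R_T$ over instances and noise laws. Throughout,
\[
\Gamma(d,K):=d+(Kd)^{2/3}+K^{3/2}.
\]

\subsection{Contributions}

\noindent$\bullet$ We prove that some policy has regret $\Ot(\Gamma(d,K)\sqrt T)$ on every instance (Theorem~\ref{thm:upper}). This is the main result.

\noindent$\bullet$ We prove that each of the three terms is necessary (Theorem~\ref{thm:lower}). The minimax regret therefore has three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
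Number of indices & Minimax regret & Dominant cost\\
\midrule
$K\le d^{1/2}$ & $\tilde\Theta(d\sqrt T)$ & estimating a slope\\
$d^{1/2}\le K\le d^{4/5}$ & $\tilde\Theta((Kd)^{2/3}\sqrt T)$ & learning the features\\
$d^{4/5}\le K\le d$ & $\tilde\Theta(K^{3/2}\sqrt T)$ & following the changing link\\
\bottomrule
\end{tabular}
\end{center}

\noindent$\bullet$ The first two rows also give the minimax regret over stochastic instances.

The upper bound is statistical. We give an explicit algorithm for each prior and then use minimax duality, so we make no claim of computational efficiency.

\subsection{Related works}

{\bf Multinomial Logit Bandits.} The bound of \cite{AT} was improved in \cite{ZS,LYJ,BGR}. In these works the link is known and the agent sees which of $K+1$ outcomes occurred. Here the link is unknown and the feedback is one number. The MNL revenue is not concave, so neither model contains the other. Remark~\ref{rem:click} describes a connection.

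{\bf Index Models with Unknown Links.} Lattimore \cite{L21} proved $\Ot(d\sqrt T)$ regret for $K=1$ with changing concave links, on any convex body. His argument uses the one-dimensional geometry of the link. Bandits with few relevant directions have also been studied without concavity \cite{TSG,DBG}. There the rate can be $T^{2/3}$ already for one index \cite{DBG}.

{\bf Bandit Convex Optimization.} The case $K=d$ is the general convex bandit. Regret $\Ot(d^{3/2}\sqrt T)$ was proved for stochastic losses in \cite{LG,FHLM}, and for adversarial losses by Bakhtiari, Jamieson, Lattimore and Ratliff \cite{BJLR}. Thus the endpoints $K=1$ and $K=d$ of Theorem~\ref{thm:upper} are known. We know of no published bound that improves on $d^{3/2}\sqrt T$ in between.

Rajaraman and Han \cite{RH} proved an $\Omega(d^{4/3}\sqrt T)$ lower bound using a hidden tube. The preprint \cite{HG} finds the rate $\max\{d,(db)^{2/3}\}\sqrt T$, with its threshold $b=\sqrt d$, for a family of this kind whose hidden map has $b$ known output directions. Our lower bound $(Kd)^{2/3}\sqrt T$ is a version of these results, and we include a short proof for completeness. Theorem~\ref{thm:upper} shows that, up to $K=d^{4/5}$, no concave links are harder than this family, even if they change over time. We have not found the $K^{3/2}\sqrt T$ lower bound in the literature.

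{\bf Techniques.} We use the information-theoretic analysis of \cite{RV}, and minimax duality as in \cite{BDKP}. Lemma~\ref{lem:round} belongs to the line of Gaussian surrogate losses in \cite{BLE,LG,FHLM}. The weights in Lemma~\ref{lem:potential} are a smoothed form of Lewis's $\ell_1$ weights \cite{Lewis}.

\section{Subspace Probing}

The agent keeps a subspace $U$, of dimension $\Ot(K)$, in which it has detected curvature. Inside $U$ it explores at the scale of its current uncertainty, which costs $K^{3/2}\sqrt T$. Orthogonally to $U$ it treats the loss as linear and uses a fraction $s$ of the available room, which costs $d\sqrt T/s$.

The linear approximation is checked in a fraction $s$ of the rounds, called \emph{probes}, which use all the available room. By convexity, a probe magnifies the error of the approximation by at least $1/s$. Any direction in which the error accumulates is added to $U$. The probes and the error together cost $K\sqrt{sdT}$.

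We use the parameters
\[
L=C_0\log T,\qquad r=3KL,\qquad s=\tfrac12\min\{1,(d/K^2)^{1/3}\},\qquad \gamma=L^3(\sqrt{sdT}+d),
\]
where $C_0$ is a large absolute constant. We assume $T\ge d^2L^2$, since otherwise $R_T\le T\le dL\sqrt T$. We write $\omega$ for any quantity of size at most $T^Ce^{-cL}$, with $c,C$ independent of $C_0$. For large $C_0$, each such quantity below is at most $T^{-10}$.

\subsection{Reduction to a Bayesian problem}\label{sec:bayes}

Call a sequence of losses $f_1,\dots,f_T:\R^d\to\R$ \emph{regular} if the $f_t$ are convex and $T$-Lipschitz, take values in $[0,1]$ on $\Dc$, and have all their subgradients in one subspace $E$ of dimension at most $K$.

In the Bayesian problem, a regular sequence is drawn from a known, finitely supported prior. The agent observes a Bernoulli variable $Y_t$ with mean $f_t(x_t)$. The comparator is defined as follows. Fix a $T^{-2}$-net of $(1-T^{-2})\Dc$ with at most $(3T^2)^d$ points. Let $x^\circ$ be a net point within $2T^{-2}$ of a minimizer of $\sum_tf_t$ on $\Dc$. Let $x_*$ be $x^\circ$ plus an independent uniform point of $\frac12T^{-2}\Dc$.

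\begin{lemma}[Reduction]\label{lem:reduce}
Suppose that for every such prior some policy has $\E\sum_t[f_t(x_t)-f_t(x_*)]\le A$, where $A\ge1$. Then some policy has $R_T\le CLA$ under Assumptions~\ref{as:link} and~\ref{as:noise}.
\end{lemma}

Let $\Fc_t$ be the history before round $t$, including the agent's random draws, and let $\E_t=\E[\,\cdot\mid\Fc_t]$. Let $\nu=\nu_t$ be the law of $x_*$ given $\Fc_t$. We drop the index $t$ when one round is considered, and put
\[
m=\E_\nu x,\qquad h=1-|m|^2\ge\tfrac12T^{-2}.
\]
Let $P$ and $P^\perp$ be the orthogonal projections onto $U$ and $U^\perp$, and let $k=\dim U$. The algorithm keeps $k+1\le r$.

\subsection{The scale of the posterior inside $U$}

The posterior may have heavy tails, so its covariance is not a useful measure of scale. We use a potential that grows only linearly in $x$. Let $\tilde x=(Px,1)\in U\oplus\R$. For a positive definite $Q$ and a vector $\beta$ in this space with $\|\beta\|_{Q^{-1}}\le\frac12$, which we call an admissible pair, define
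\[
\ell(Q,\beta;x)=\sqrt{r^2+\|\tilde x\|_Q^2}+\beta^T\tilde x+16r\|\beta\|_{Q^{-1}}^2-\tfrac12\log\det Q .
\]
Let $\Phi(\nu,U)$ be the minimum of $\E_\nu\,\ell(Q,\beta;x)$ over admissible pairs. For a measurably chosen minimizer $(Q,\beta)$, set
\[
\phi(x)=\sqrt{r^2+\|\tilde x\|_Q^2},\qquad
M=\E_\nu\frac{P(x-m)(x-m)^TP}{\phi(x)},\qquad
a(x)=M^{-1/2}P(x-m),
\]
where $M$ acts on $U$. By construction,
\begin{equation}\label{eq:iso}
\E_\nu a=0,\qquad \E_\nu[aa^T/\phi]=I_k .
\end{equation}

\begin{lemma}[Potential]\label{lem:potential}
The minimum is attained, $M$ is invertible, and the following hold.
\begin{enumerate}
\item[(a)] $-rL\le\Phi\le2r$, and adding one dimension to $U$ increases $\Phi$ by at most $1$.
\item[(b)] $|a(x)|\le\phi(x)$ for all $x$, and $\E_\nu\phi\le4r$.
\item[(c)] Let $g\in U$ and let $H$ be symmetric on $U$, with $\tau^2:=r|g|^2+\|H\|_F^2\le\frac1{64}$. There is an admissible pair $(Q',\beta')$ such that, for all $x$,
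\[
\ell(Q',\beta';x)\le\ell(Q,\beta;x)+g^Ta+\frac{a^THa}{\phi}-\tr H+50\tau^2 .
\]
\end{enumerate}
\end{lemma}

Part (c) lets us charge the exploration inside $U$ to a potential whose range is $\Ot(K)$. The entropy of $x_*$ would give $\Ot(d)$.

\subsection{Error bound for one round}

Define
\[
\bar a=\E_\nu[a/\phi],\qquad v(x)=\frac{a/\phi-\bar a}{L},\qquad J=\E_\nu[(x-m)v^T],\qquad \sigma=\frac{\sqrt{h/d}}{L}.
\]
Let $\xi$ and $\zeta$ be independent standard Gaussian vectors in $U$ and $U^\perp$, and put
\[
X(\lambda)=m+J\xi+\lambda\sigma\zeta .
\]
The agent plays $X(s)$ with probability $1-s$, and the probe $X(1)$ with probability $s$. There is one exception. If $X(s)$ or $X(1)$ lies outside $\Dc$, or if $|\zeta|^2>dL$, it plays $m$ and records $Y_t=0$.

The curvature seen by a probe is
\begin{equation}\label{eq:B}
B_t=\E_{\xi,\zeta}\big[f_t(X(1))(\zeta\zeta^T-P^\perp)\big]
=\E_{\xi,\zeta}\big[\sigma P^\perp\nabla f_t(X(1))\zeta^T\big],
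\end{equation}
where the second form follows by Gaussian integration by parts. This matrix is the Hessian at zero of the convex function $z\mapsto\E_{\xi,\zeta}f_t(X(1)+\sigma z)$ on $U^\perp$. Hence $B_t\succeq0$.

\begin{lemma}[One round]\label{lem:round}
Suppose $|P^\perp m|^2\le h$, and let $V=L^4(r^2+d/s^2)$. Then
\[
\E_t[f_t(x_t)-f_t(x_*)]\le3s\,\E_t\tr B_t-\frac{1}{1-s}\E_t[Z_t(S_1+S_2)]+\omega .
\]
Here $Z_t$ is $Y_t$ times an indicator determined by $\Fc_t$ and the agent's draws in round $t$. The terms $S_1,S_2$ are functions of $(x_*,\xi,\zeta)$, determined by $\Fc_t$, with these properties.
\begin{enumerate}
\item[(a)] $S_1=g^Ta+a^THa/\phi-\tr H$, where $g$ and the symmetric matrix $H$ do not depend on $x_*$. Moreover, $r|g|^2+\|H\|_F^2\le V$ whenever $Z_t\ne0$.
\item[(b)] $\E_\nu S_2=0$ for every $(\xi,\zeta)$, and $\E_tS_2^2\le CdL^2/s^2$.
\end{enumerate}
\end{lemma}

The proof averages the tangent planes of $f_t$ with the weight $1+v(x_*)^T\xi$. Reweighting the posterior by this factor moves its mean to $m+J\xi$. For this reason, sampling along $J\xi$ causes no smoothing bias.

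\subsection{Learning the subspace}\label{sec:subspace}

It remains to control $\sum_t\tr B_t$. To \emph{add} a unit vector $e\in U^\perp$ means to replace $U$ by $U\oplus\R e$. If an addition would make $k+1>r$, the agent \emph{gives up} and plays $0$ from then on. In those rounds we set $B_t=0$ and $Z_t=0$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1: Subspace Probing.} Start with $U=\{0\}$ and $\hat\Sigma_1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item While $P^\perp\hat\Sigma_tP^\perp$ has an eigenvalue above $4\gamma$, add a corresponding unit eigenvector.
\item Compute $\nu$, $m$ and $h$. If $|P^\perp m|^2>h$, add $P^\perp m/|P^\perp m|$.
\item Compute $J$ and $\sigma$, play $x_t$ as described above, and observe $Y_t$.
\item Set $\hat\Sigma_{t+1}=\hat\Sigma_t+\mathbf 1\{\text{probe}\}\,Y_t(\zeta\zeta^T-P^\perp)$.
\end{enumerate}}}
\medskip

\begin{lemma}[Subspace]\label{lem:subspace}
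With probability at least $1-\omega$, the agent never gives up and
$\sum_ts\tr B_t\le6\gamma(K+r)$.
\end{lemma}

The subspace $U$ need not ever contain $E$. Each eigenvector added in Step~1 shrinks the volume of the part of $E$ outside $U$ by a constant factor, which is enough to limit the number of additions.

\subsection{Regret bound of Subspace Probing}\label{sec:regret}

\begin{theorem}[Upper bound]\label{thm:upper}
For every prior, Algorithm~1 satisfies
$\E\sum_t[f_t(x_t)-f_t(x_*)]\le CL^5\,\Gamma(d,K)\sqrt T$.
Consequently, for all $d,K,T$ there is a policy such that, under Assumptions~\ref{as:link} and~\ref{as:noise},
\[
R_T\le C\big(d+(Kd)^{2/3}+K^{3/2}\big)\sqrt T\,\log^6T .
\]
\end{theorem}

The choice of $s$ balances $d/s$ against $K\sqrt{sd}$, which gives the middle term. The bound improves on $d^{3/2}\sqrt T$ by a polynomial factor whenever $K$ is polynomially smaller than $d$. The agent needs only an upper bound on $K$. In particular, a single policy has regret $\Ot(d\sqrt T)$ for all $K\le\sqrt d$.

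\section{Discussion on optimality}\label{sec:discuss}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T\ge d^4$, let the noise be standard Gaussian, and fix any policy.
\begin{enumerate}
\item[(a)] Some stochastic instance has $R_T\ge cd\sqrt T$.
\item[(b)] If $K\ge C\log T$, some stochastic instance has $R_T\ge c(Kd)^{2/3}\sqrt T$.
\item[(c)] If $K\ge C\log T$, some instance has $R_T\ge cK^{3/2}\sqrt{T/\log T}$.
\end{enumerate}
\end{theorem}

In (b), a slope is visible only inside a narrow tube whose direction is unknown. In (c), the agent faces about $K/\log T$ independent linear bandits in succession, each confined to a small ball. The links are modified on a set that the agent does not find, so that one action is good in all these bandits.

If $K<C\log T$, then $\Gamma(d,K)=\Ot(d)$ and part (a) suffices. Also, $K^{3/2}\le(Kd)^{2/3}$ exactly when $K\le d^{4/5}$. We have proved the following.

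\begin{corollary}[Minimax regret]
For $1\le K\le d$ and $T\ge d^4$, the minimax regret is $\tilde\Theta(\Gamma(d,K)\sqrt T)$. For $K\le d^{4/5}$, the minimax regret over stochastic instances is $\tilde\Theta\big((d+(Kd)^{2/3})\sqrt T\big)$.
\end{corollary}

\begin{remark}[Choice models with click feedback]\label{rem:click}
Suppose the agent sees only whether the user clicked, and the click probability $p(x)=\mu(\Theta x)$ is log-concave. This holds for each outcome of the MNL model, and for multinomial probit models. Let $p\ge1/\kappa_0$ on $\Dc$, with $\kappa_0$ known, and let $p_*=\sup p$.

Repeat each action until the first click, and report $1-N/\kappa_0$, where $N$ is the number of repetitions. This report has the concave mean $1-1/(\kappa_0p)$ and satisfies Assumptions~\ref{as:link} and~\ref{as:noise}. The expected regret during the repetitions is $(p_*-p)/p$, which is $\kappa_0p_*$ times the gap of the report. Since $T$ reports take at least $T$ rounds, Theorem~\ref{thm:upper} gives regret $\Ot(\kappa_0p_*\Gamma(d,K)\sqrt T)$ without knowledge of the choice model.
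\end{remark}

\section{Conclusion}

We determined the minimax regret of multi-index bandits with unknown, changing concave links on the ball, for every number of indices. Three questions are not answered here. For stochastic instances with $K>d^{4/5}$, our bounds leave a gap between $(Kd)^{2/3}$ and $K^{3/2}$. Our upper bound uses the geometry of the ball, and we do not know whether the same rate holds on every convex body. Finally, it would be useful to attain the rate in polynomial time.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Necessary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
\emph{Bernoulli feedback.} Clip $y_t$ to $[-L,L]$, call the result $\bar y_t$, and draw a bit with mean $\frac12-\bar y_t/(2L)$. By Assumption~\ref{as:noise}, its conditional mean is within $\omega$ of $f_t(x_t)$, where $f_t(x)=\frac12-\mu_t(\Theta x)/(2L)$. A coupling makes the bits exactly Bernoulli with these means, except with probability $\omega$. The regret in rewards is $2L$ times the regret in the losses $f_t$.

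\emph{Regularity.} The function $f_t$ is convex with values in $[0,1]$ on $\Dc$. Its subgradients at points of $(1-1/T)\Dc$ therefore have norm at most $T$, and they lie in the row space of $\Theta$. By convexity, restricting the comparator to this smaller ball costs at most $1$ in total. Extend $f_t$ from the smaller ball to $\R^d$ as the supremum of its tangent planes, and rescale that ball to $\Dc$. The resulting sequence is regular.

\emph{Duality.} Regular sequences are totally bounded in the uniform norm on $\Dc$. Take a finite $T^{-2}$-net of them. With Bernoulli feedback, replacing a sequence by a nearest one in the net changes the law of play by at most $1/T$ in total variation. The regret of any policy thus changes by at most $3$. Replacing the minimizer by $x_*$ changes it by at most $3$ more.

The regret vectors of randomized policies on the net form a convex subset of a finite-dimensional space. By the separating hyperplane theorem, the minimax regret on the net equals the supremum over priors of the optimal Bayesian regret. This is at most $A+3$.
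\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
(a) The uniform perturbation in $x_*$ is independent of $x^\circ$ and the history. Hence every unit vector $(b,b_0)\in U\oplus\R$ satisfies
\[
\E_\nu|b^Tx+b_0|\ge\delta:=c/(dT^2).
\]
If $|b|\ge\frac14$, this follows from the perturbation. Otherwise $|b_0|-|b|\ge\frac12$. For admissible pairs we get
\[
\E_\nu\ell\ge\tfrac12\E_\nu\|\tilde x\|_Q-\tfrac12\log\det Q\ge\tfrac\delta2\sqrt{\|Q\|}-\tfrac12\log\det Q .
\]
The right side tends to infinity as $Q$ leaves the compact subsets of the positive definite cone, so the minimum is attained. The right side is also at least $-(k+1)\log(2(k+1)/\delta)\ge-rL$.

The pair $(I,0)$ gives $\Phi\le2r$. When $e$ is added, extend $Q$ by a diagonal entry $1$ and $\beta$ by $0$. Only the square root in $\ell$ changes, and it grows by at most $|e^Tx|\le1$.

(b) The curve $z\mapsto(z^2Q,z\beta)$ is admissible. Differentiating along it at $z=1$ gives
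\[
\E_\nu\big[\|\tilde x\|_Q^2/\phi+\beta^T\tilde x\big]=k+1\le r .
\]
Since $\|\tilde x\|_Q^2/\phi\ge\phi-r$ and $|\beta^T\tilde x|\le\phi/2$, we obtain $\E_\nu\phi\le4r$.

For this $Q$, the unconstrained minimizer in $\beta$ is $-Q\,\E_\nu\tilde x/(32r)$. Its $Q^{-1}$-norm is at most $\frac18$, so it equals $\beta$. Thus $(Q,\beta)$ is an interior minimum, and stationarity in $Q$ gives
\[
\E_\nu[\tilde x\tilde x^T/\phi]=Q^{-1}+32r\,Q^{-1}\beta\beta^TQ^{-1}.
\]
The vector $P(x-m)$ is the image of $\tilde x$ under a surjective linear map, so $M\succ0$.

Change coordinates on $U\oplus\R$ so that $Q=I$, and write $a=F\tilde x$. By \eqref{eq:iso}, $FF^T+32r(F\beta)(F\beta)^T=I_k$. Therefore
\begin{equation}\label{eq:F}
\|F\|\le1,\qquad 32r|F\beta|^2\le1 .
\end{equation}
In particular, $|a|\le|\tilde x|\le\phi$.

(c) In the same coordinates, take $N=2F^THF$, $Q'=I+N$ and $\beta'=\beta+F^Tg$. Then $\|N\|_F\le2\|H\|_F\le\frac14$ and $|\beta'|\le\frac14$, so the new pair is admissible. By concavity of the square root, the first two terms of $\ell$ increase by at most their linearization, which is $g^Ta+a^THa/\phi$.

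By stationarity, the linearization of the last two terms equals $-\E_\nu[g^Ta+a^THa/\phi]=-\tr H$. Their remainder is exactly
\[
16r\,\|F^Tg-N\beta\|^2_{(I+N)^{-1}}+\tfrac12\big(\tr N-\log\det(I+N)\big).
\]
By \eqref{eq:F}, $|N\beta|^2\le\|H\|_F^2/(8r)$. The remainder is therefore at most
\[
\tfrac{128}{3}\big(r|g|^2+\tfrac18\|H\|_F^2\big)+2\|H\|_F^2\le50\tau^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $f=f_t$ and $u=x_*-m$.

\emph{Step 1: the samples lie in $\Dc$.} By Lemma~\ref{lem:potential}(b), $|v|\le2/L$. By \eqref{eq:iso} and $\phi\ge r$, we have $\E_\nu vv^T\preceq I/(rL^2)$. Also $\E_\nu|u|^2\le h$. Cauchy--Schwarz, applied to each row of $J$, gives
\begin{equation}\label{eq:J}
\|J\|_F^2\le h/(rL^2).
\end{equation}
The variable $m^Tu$ has mean zero and is at most $h$. So $\E_\nu|m^Tu|\le2h$, and $|J^Tm|\le4h/L$. By hypothesis, $\sigma|P^\perp m|\le h/L$.

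For $\lambda\le1$, the centered Gaussian vector $\Delta=X(\lambda)-m$ thus satisfies $\E|\Delta|^2\le2h/L^2$ and $\E(m^T\Delta)^2\le17h^2/L^2$. Since $|X(\lambda)|^2=1-h+2m^T\Delta+|\Delta|^2$, the exceptional case has probability at most $e^{-cL}$.

\emph{Step 2: comparing the two scales.} Fix $f$ and $x_*$. In this step and the next, expectations are over $(\xi,\zeta)$. The function $\psi(\lambda)=\E f(X(\lambda))$ is convex, and \eqref{eq:B} gives $\psi'(1)=\tr B_t$. The expected loss of the round is therefore at most
\begin{equation}\label{eq:loss}
(1-s)\psi(s)+s\psi(1)+\omega\le\psi(s)+s\tr B_t+\omega .
\end{equation}
Let $G(\xi,\zeta)=f(m+J\xi+s\sigma\zeta)$. Then
\begin{equation}\label{eq:bias}
\E[\zeta^T\nabla_\zeta G]=s\psi'(s)\le s\tr B_t .
\end{equation}
By convexity, the conditional expectation of $\zeta^T\nabla_\zeta G$ given $\xi$ is nonnegative.

\emph{Step 3: weighted tangent planes.} Since $PJ=M^{1/2}/L$, we have $u=J\alpha+s\sigma w$, where
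\[
\alpha=La,\qquad w=P^\perp(u-J\alpha)/(s\sigma).
\]
Thus $f(x_*)=G(\alpha,w)$. By convexity and the Lipschitz bound, almost everywhere,
\[
0\le f(x_*)-G-(\alpha-\xi)^T\nabla_\xi G-(w-\zeta)^T\nabla_\zeta G\le2T|x_*-X(s)| .
\]
Multiply by $p=1+v^T\xi$ and take expectations. The weight $p$ has mean $1$ and lies in $[0,2]$ except with probability $2e^{-L^2/8}$. Using \eqref{eq:bias} and the sentence after it,
\[
f(x_*)\ge\E\big[pG+p(\alpha-\xi)^T\nabla_\xi G+p\,w^T\nabla_\zeta G\big]-2s\tr B_t-\omega .
\]
Gaussian integration by parts turns this into
\begin{equation}\label{eq:sur}
\psi(s)-f(x_*)\le2s\tr B_t-\E[GS]+\omega,
\end{equation}
where
\[
S=2v^T\xi+p\,(k-|\xi|^2)+p\,(\xi^T\alpha+\zeta^Tw)-v^T\alpha .
\]
Under $\nu$, the vectors $v,\alpha,w$ have mean zero, $\E_\nu[\alpha v^T]=I_k$, and $\E_\nu[wv^T]=0$. Hence, for every $(\xi,\zeta)$,
\[
\E_\nu S=(k-|\xi|^2)+|\xi|^2-k=0 .
\]

\emph{Step 4: splitting $S$.} Let $\xi'=\xi-J^T\zeta/(s\sigma)$, so that $\xi^T\alpha+\zeta^Tw=\xi'^T\alpha+\zeta^Tu/(s\sigma)$. Put
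\[
g=(L-\bar a^T\xi)\xi'+\bar a,\qquad H=\tfrac12(\xi\xi'^T+\xi'\xi^T)-I_k .
\]
Then $p\,\xi'^T\alpha-v^T\alpha=g^Ta+a^THa/\phi$, whose $\nu$-mean is $\tr H$. Therefore $S=S_1+S_2$, where $S_1$ is as stated and $S_2$ is
\[
(2+k-|\xi|^2)\,v^T\xi+p\,\zeta^Tu/(s\sigma)
\]
minus its $\nu$-mean. Centering does not increase the second moment, so
\[
\E_tS_2^2\le C\big(1+k+h/(s\sigma)^2\big)\le CdL^2/s^2 .
\]

By \eqref{eq:J}, $\E|\xi'|^2\le r+d/(rs^2)$. Except with probability $e^{-cL}$, we therefore have $|\xi|^2\le Lr$, $|\xi'|^2\le L(r+d/(rs^2))$ and $|\bar a^T\xi|\le L$. These bounds imply $r|g|^2+\|H\|_F^2\le V$.

Let $Z_t=Y_t$ if the round is not a probe and this last inequality holds, and let $Z_t=0$ otherwise. Given $f$ and $x_*$, the $L^2$ norm of $GS$ is at most $T^C\phi(x_*)$. Since $\E_\nu\phi\le4r$, Cauchy--Schwarz on the excluded events gives
\[
\big|\E_t[Z_tS]-(1-s)\E_t[GS]\big|\le\omega .
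\]
Combining this with \eqref{eq:loss} and \eqref{eq:sur} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
\emph{Concentration.} We use the matrix Freedman inequality \cite{Tropp}. If a symmetric $d\times d$ martingale starts at zero, has increments of norm at most $b$, and has predictable quadratic variation of norm at most $w$, then its norm ever reaches $z$ with probability at most $2d\exp(-z^2/(2w+2bz/3))$.

Condition on the losses and let $\Sigma_t=\sum_{j<t}sB_j$. The increment of $\hat\Sigma_t$ has norm at most $dL$. Its conditional mean is within $\omega$ of $sB_t$, and its conditional second moment is at most $s(d+1)I$. Taking $b=2dL$, $w=2sdT$ and $z=\gamma/2$, with probability $1-\omega$ we have
\begin{equation}\label{eq:conc}
\|\hat\Sigma_t-\Sigma_t\|\le\gamma\quad\text{for all }t\le T+1 .
\end{equation}

\emph{Additions in Step 1.} Assume \eqref{eq:conc}. Let $e$ be an eigenvector selected in Step~1, with eigenvalue $\lambda>4\gamma$. The subspace $U$ only grows, so \eqref{eq:B} gives $P^\perp\Sigma_te/\lambda=P^\perp q$ for some $q\in E$ with $|q|\le T^2$. By \eqref{eq:conc}, $|P^\perp q-e|\le\frac14$.

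Let the rows of $O$ be an orthonormal basis of $E$, and let
\[
D=OP^\perp O^T+\tfrac1{16}T^{-4}I .
\]
Adding $e$ replaces $D$ by $D-(Oe)(Oe)^T$, which multiplies $\det D$ by $1-\|Oe\|^2_{D^{-1}}$. By Cauchy--Schwarz,
\[
\|Oe\|_{D^{-1}}^2\ge\frac{(q^Te)^2}{\|Oq\|_D^2}\ge\frac{(3/4)^2}{(5/4)^2+1/16}>\frac13 .
\]
Step~2 cannot increase $\det D$. Hence Step~1 attempts at most $K\log(1+16T^4)/\log\frac32\le KL$ additions.

\emph{Additions in Step 2.} Here probabilities include the prior, so that $m_t$ is a martingale. Let $\rho=1-|Pm|^2$, and let $N$ count the additions made in Step~2. While $U$ is fixed, $\rho$ is a supermartingale by Jensen's inequality. No addition increases $\rho$. An addition in Step~2 changes $\rho$ from $h+|P^\perp m|^2>2h$ to $h$.

Thus $\E[2^N\rho]\le1$. Since $\rho\ge\frac12T^{-2}$, we get $\mathbb P(N>L)\le2T^22^{-L}$. Off this event, and under \eqref{eq:conc}, we always have $k\le KL+L\le r-2$. So the agent never gives up.

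\emph{The trace.} At the start of each round, $P^\perp\hat\Sigma_tP^\perp\preceq(4\gamma+dL)I$. By \eqref{eq:conc}, $P^\perp\Sigma_tP^\perp\preceq6\gamma I$. If $e$ is added in round $t$, then $B_je=0$ for $j\ge t$, so $e^T\Sigma_{T+1}e=e^T\Sigma_te\le6\gamma$. The added vectors form an orthonormal basis of the final $U$. On its orthogonal complement, $P^\perp\Sigma_{T+1}P^\perp$ has rank at most $K$ and norm at most $6\gamma$. Therefore $\tr\Sigma_{T+1}\le6\gamma(r+K)$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:upper}}

We sum Lemma~\ref{lem:round} over the rounds before the agent gives up. By Lemma~\ref{lem:subspace}, the other rounds contribute at most $\omega$.

\emph{The curvature term.} We always have $\tr B_t\le T$ by \eqref{eq:B}. Hence Lemma~\ref{lem:subspace} gives
\begin{equation}\label{eq:t1}
\E\sum_t3s\tr B_t\le CL^4K(\sqrt{sdT}+d).
\end{equation}

\emph{The term $S_1$.} Let $\eta=\sqrt{r/(VT)}$, so that $\eta^2V=r/T\le\frac1{64}$. Apply Lemma~\ref{lem:potential}(c) to $(\eta Z_tg,\eta Z_tH)$. The resulting pair $(Q',\beta')$ is $\Fc_{t+1}$-measurable, so it is a candidate in the definition of $\Phi(\nu_{t+1},U_t)$. Therefore
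\[
\E_t\Phi(\nu_{t+1},U_t)\le\E_t\,\ell(Q',\beta';x_*)\le\Phi(\nu_t,U_t)+\eta\,\E_t[Z_tS_1]+50\eta^2V .
\]
Sum over $t$ and use Lemma~\ref{lem:potential}(a), with at most $r$ additions. This gives
\begin{equation}\label{eq:t2}
-\sum_t\E[Z_tS_1]\le\frac{3r+rL}{\eta}+50\eta VT\le CL^5\Big(K^{3/2}+\frac{\sqrt{Kd}}{s}\Big)\sqrt T .
\end{equation}

\emph{The term $S_2$.} Let $\Fc_t^+$ be $\Fc_t$ together with the agent's draws in round $t$. The law of $x_*$ given $\Fc_t^+$ is still $\nu_t$, so $\E[S_2\mid\Fc_t^+]=0$. By Cauchy--Schwarz and Pinsker's inequality,
\[
|\E[Z_tS_2]|=\Big|\E\big[\big(\E[Z_t\mid\Fc_t^+,x_*]-\E[Z_t\mid\Fc_t^+]\big)S_2\big]\Big|
\le\sqrt{\frac{CdL^2}{s^2}\,I(x_*;Z_t\mid\Fc_t^+)},
\]
where $I$ is mutual information. The history depends on $x_*$ only through $x^\circ$. By the chain rule, the informations sum to at most the entropy of $x^\circ$, which is at most $dL$. Hence
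\begin{equation}\label{eq:t3}
\sum_t|\E[Z_tS_2]|\le CL^{3/2}\,\frac ds\,\sqrt T .
\end{equation}

Both $K\sqrt{sd}$ and $d/s$ are at most $2(d+(Kd)^{2/3})$. Also $Kd\le d\sqrt T$ and $1-s\ge\frac12$. Adding \eqref{eq:t1}--\eqref{eq:t3} proves the Bayesian bound. Lemma~\ref{lem:reduce} gives the bound on $R_T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We work with the convex losses $f_t(x)=1-\mu_t(\Theta x)$. For part (a), Theorem~24.2 of \cite{LS} states the following. On the unit ball with standard Gaussian noise and $d\le2T$, every policy has regret at least $d\sqrt T/(16\sqrt3)$ on some linear bandit with $|\theta|^2=d^2/(48T)$. The reward $\frac12+\theta^Tx$ satisfies Assumption~\ref{as:link}, which proves (a).

In parts (b) and (c) we average over random instances, so we may assume that the policy is deterministic.

\subsection{Proof of part (b)}

\emph{The instances.} Let $k=\min\{K-1,\lfloor d/2\rfloor\}$ and $n=d-k$, and write $x=(x',x'')\in\R^n\times\R^k$. Draw $\theta\sim\mathcal N(0,I_n/n)$, and independently a $k\times n$ matrix $W$ with independent $\mathcal N(0,1/k)$ entries. Following the tube construction of \cite{RH}, let
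\[
f(x)=\max\big\{\eps(2+\theta^Tx'),\ |\eta Wx'-x''/2|\big\},\qquad
\eps=\frac{c_0(kn)^{2/3}}{\sqrt T},\qquad \eta=\frac{c_0k^{4/3}n^{1/3}}{\sqrt T},
\]
with $c_0=1/200$. This is a convex function of $k+1\le K$ indices. Let $\Lc=\E\sum_tf(x_t)$. We claim that $\Lc\ge\frac74\eps T$. To prove the claim, we may assume that $\Lc\le2\eps T$.

\emph{Revealing directions.} We enlarge the history with information that the policy ignores. Let $\Pi_0=0$, $\lambda=8\log T$ and $\chi(z)=1/(1+e^{\lambda(z-1/4)})$. After $x_t$ is chosen, put
\[
q_t=(I-\Pi_{t-1})x_t',\qquad w_t=|\eta Wx_t'-x_t''/2| .
\]
If $q_t=0$, set $b_t=0$. Otherwise put $e_t=q_t/|q_t|$ and $\rho_t=w_t/(\eta|q_t|)$, and draw a bit $b_t$ with mean $\chi(\rho_t)$. If $b_t=1$, reveal $We_t$ and $\theta^Te_t$, and set $\Pi_t=\Pi_{t-1}+e_te_t^T$. Otherwise set $\Pi_t=\Pi_{t-1}$. The observation $y_t$ comes last.

Let $N=\sum_tb_t$. Let $\Gc_t$ be the enlarged history through $b_t$, before the revelation of round $t$, and let $\Gc$ be the final history. Given either of these, the unrevealed coordinates of $(\theta,W)$ have a density proportional to their Gaussian prior density times the likelihood of the bits and observations so far. The likelihood is bounded, and its logarithm is locally Lipschitz with a gradient of polynomial growth. We may therefore integrate by parts in these coordinates.

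\emph{Scores.} For each bit and each observation, take the gradient of its log-likelihood in the coordinates that are unrevealed when it is drawn. Let $S_W$ and $S_\theta$ be the sums of these gradients in $W$ and in $\theta$. If $b_t=1$, all terms that come after $b_t$ vanish in the direction $e_t$. In that case $S_We_t$ and $S_\theta^Te_t$ are the gradients of the log-likelihood of $\Gc_t$ in $We_t$ and $\theta^Te_t$.

Given $(\theta,W)$, the terms are martingale differences. The bit $b_t$ contributes at most $\lambda^2\E b_t$ to $\E\|S_W\|_F^2$. Let $\tilde q_t=(1-b_t)q_t$. The observation $y_t$ contributes at most $\eta^2\E|\tilde q_t|^2$ to $\E\|S_W\|_F^2$, and at most $\eps^2\E[|\tilde q_t|^2\mathbf 1\{w_t\le\eps(2+|\theta|)\}]$ to $\E|S_\theta|^2$.

The event $\{q_t\neq0,\ b_t=0,\ \rho_t\le\frac18\}$ has probability at most $e^{-\lambda/8}=1/T$. Off this event, $|\tilde q_t|\le\min\{1,8w_t/\eta\}$. Since $w_t\le f(x_t)$ and $\E(2+|\theta|)^2\le9$,
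\begin{equation}\label{eq:scores}
\E\|S_W\|_F^2\le\lambda^2\E N+\eta^2+8\eta\Lc,\qquad
\E|S_\theta|^2\le\eps^2+576\,T\eps^4/\eta^2 .
\end{equation}

\emph{Few directions are revealed.} On $\{b_t=1\}$, let $z=We_t$ and $\bar z=\E[z\mid\Gc_t]$. Integration by parts gives
\[
\E\big[(kz-S_We_t)^T(z-\bar z)\mid\Gc_t\big]=k .
\]
The quantity $\rho_t$ is the distance from $z$ to a $\Gc_t$-measurable point, so $\E[|z-\bar z|^2\mid\Gc_t]\le\E[\rho_t^2\mid\Gc_t]$. Young's inequality now yields
\[
1\le\tfrac32\E[\rho_t^2\mid\Gc_t]+\frac1{2k^2}\E\big[|S_We_t|^2\mid\Gc_t\big].
\]
Multiply by $b_t$, take expectations and sum over $t$. The revealed directions are orthonormal, and $\rho^2\chi(\rho)\le\frac14\chi(\rho)+\frac14T^{-2}$ for all $\rho\ge0$. Hence
\[
\E N\le\tfrac38\E N+\frac3{8T}+\frac{\E\|S_W\|_F^2}{2k^2}.
\]
Since $k\ge2\lambda$ and $\eta\le1$, \eqref{eq:scores} gives
\[
\E N\le1+8\eta\Lc/k^2\le1+16c_0^2n .
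\]

\emph{Little is learned about $\theta$.} On $\{b_t=1\}$, let $z=\theta^Te_t$. Integration by parts gives $\E[(nz-S_\theta^Te_t)z\mid\Gc_t]=1$, and so
\[
\E[z^2\mid\Gc_t]\le\frac2n+\frac1{n^2}\E\big[(S_\theta^Te_t)^2\mid\Gc_t\big].
\]
In the coordinates that are never revealed, it gives
\[
\E[(I-\Pi_T)\theta\mid\Gc]=\tfrac1n\E[(I-\Pi_T)S_\theta\mid\Gc].
\]
Combining the revealed and unrevealed coordinates,
\[
\E\big|\E[\theta\mid\Gc]\big|^2\le\frac{2\E N}{n}+\frac{\E|S_\theta|^2}{n^2}\le\frac3n+608c_0^2\le\frac1{16}.
\]
Each $x_t'$ is $\Gc$-measurable with $|x_t'|\le1$, so $\E[\theta^Tx_t']\ge-\frac14$. This proves the claim.

\emph{Conclusion.} With probability at least $1-e^{-cn}$, we have $\frac34\le|\theta|\le2$ and $\|W\|\le3\sqrt{n/k}$. On this event, $T\ge d^4$ gives $\eta\|W\|\le\frac14$ and $0\le f\le1$ on $\Dc$. Moreover, the point with $x'=-0.8\,\theta/|\theta|$ and $x''=2\eta Wx'$ lies in $\Dc$ and has loss at most $1.4\eps$.

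We have $\E\sup_\Dc f^2\le C$, and $n\ge d/2$ is at least a large multiple of $\log T$. So the complementary event contributes at most $0.1\eps T$ to $\Lc$. Some valid instance therefore has regret at least $(1.75-0.1-1.4)\eps T\ge c(Kd)^{2/3}\sqrt T$. \qed

\subsection{Proof of part (c)}

\emph{The instances.} Let $z$ be $K$ times the first $K$ coordinates of $x$, so that $z$ ranges over the ball of radius $K$ in $\R^K$. Use $N=\lfloor K/(32\log T)\rfloor$ stages of $n=\lfloor T/N\rfloor$ rounds each. Any remaining rounds have constant loss. Draw $e_1,\dots,e_N$ independently and uniformly from $\{\pm1\}^K$, and put
\[
m_j=\sum_{i<j}e_i,\qquad t_j=\sum_{i>j}e_i,\qquad z_*=\sum_ie_i .
\]
In stage $j$, write $w=z-m_j$ and let
\[
h_j(w)=\max\{b^Tw:\ |b|\le1,\ b^T(e_j+t_j)\le2\sqrt K\}.
\]
Define the convex functions
\[
g_j(z)=\max\Big\{-\frac{e_j^Tw}{K},\ \frac{2h_j(w)}{\sqrt K}-6\Big\},\qquad
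g_j^0(z)=\max\Big\{-\frac{e_j^Tw}{K},\ \frac{2|w|}{\sqrt K}-6\Big\}.
\]
The loss in stage $j$ is $\frac12+\eps g_j$, where $\eps=K/(300\sqrt n)$. The \emph{reference game} uses $g_j^0$ in place of $g_j$.

By Hoeffding's inequality, with probability $1-CT^{-3}$ we have $|z_*|\le K$, and $|m_j|\le K$ and $e_j^Tt_j\ge-K/2$ for all $j$. On this event, $|g_j|\le4\sqrt K$ on the ball. Since $T\ge K^4$, the losses then lie in $[0,1]$. Also $h_j(z_*-m_j)\le2\sqrt K$, so
\begin{equation}\label{eq:star}
g_j(z_*)\le-\tfrac12\quad\text{for every }j .
\end{equation}

\emph{The two games agree.} We have $e_j^Tw\le\sqrt K|w|$. If also $t_j^Tw\le\sqrt K|w|$, then $h_j(w)=|w|$ and $g_j(z)=g_j^0(z)$. In the reference game, the actions of stage $j$ are independent of $t_j$. By Hoeffding's inequality, each action violates the condition with probability at most $e^{-K/(2N)}\le T^{-16}$. With the same noise, the two games therefore have the same actions and incurred losses, except with probability $T^{-15}$.

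\emph{The reference game.} Condition on $e_1,\dots,e_{j-1}$ and the history before stage $j$, and write $e=e_j$. If $|w|>6\sqrt K$, then $g_j^0$ is positive and does not depend on $e$. Otherwise, flipping coordinate $i$ of $e$ changes $g^0_j$ by at most $2|w_i|/K$.

Let $\mathcal O$ denote the observations of the stage, let $P_e$ be their law, and let $e^{(i)}$ be $e$ with coordinate $i$ flipped. The chain rule for relative entropy gives
\[
\sum_{i=1}^K\mathrm{KL}(P_e\|P_{e^{(i)}})\le\frac{n\eps^2}{2}\cdot\frac{4\cdot36K}{K^2}=\frac{K}{1250}.
\]
If a fair sign selects between densities $p$ and $q$, its posterior mean has second moment
\[
\tfrac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q).
\]
Apply this to each coordinate of $e$ given the others, and use Jensen's inequality. We get $\E|\E[e\mid\mathcal O]|^2\le K/1250$. In each round of the stage,
\[
\E g_j^0\ge-\frac1K\E\big[e^Tw\,\mathbf 1\{|w|\le6\sqrt K\}\big]\ge-\frac6{\sqrt{1250}}\ge-\frac15 .
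\]

Together with \eqref{eq:star}, this shows that some valid instance has regret at least
\[
\tfrac3{10}\eps nN-C\ge cK\sqrt{NT}\ge cK^{3/2}\sqrt{T/\log T}.
\]
The constant $C$ covers the excluded events, on which all losses are at most $T$ in absolute value. \qed

\end{document}
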